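\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Err}{\mathcal{D}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\fro}[1]{\| #1\|_{\mathrm F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Stochastic Networks with Few Unstable Modes\\ Have Bounded Degree Approximations}
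\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms find the best approximation of a directed information graph with a given in-degree, but they do not say whether any such approximation is accurate. We give an answer for general nonlinear networks in continuous time. We prove that the directed information across any cut is controlled by two quantities: the energy of the couplings that cross the cut, and a weighted count $R$ of the network's unstable modes. It follows that if each process keeps its strongest parents and shares them within a group of $N$ processes, the Kullback-Leibler error per process and per unit time is of order $\tau^2+R/N$, where $\tau^2$ is the average energy of the deleted couplings. The groups can be chosen arbitrarily. The bound does not grow with the size of the network or the horizon. It needs no submodularity or mixing assumption, and it covers multistable and chaotic networks. The constant in the cut inequality is optimal, even against the best graph of the same in-degree. We also prove a version for finite alphabets.
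\end{abstract}

\section{Introduction}

Neurons, genes, markets and social groups are often modeled as networks of stochastic processes, each evolving in response to the past of the others. Such models are usually dense. A cortical neuron, for example, receives thousands of inputs, most of them weak. Analysts nevertheless draw sparse graphs, since these can be read and used for decisions. This paper asks when a sparse graph can be accurate.

Directed information graphs make the question precise \citep{QKC15}. An edge from $j$ to $i$ records that the past of process $j$ helps to predict process $i$. \citet{QPK15} proposed to approximate a network by letting each process depend on at most $K$ others, with the loss measured by Kullback-Leibler (KL) divergence. They gave algorithms that find the best approximation of this kind, and greedy algorithms that come close to it under a relaxed form of submodularity. These guarantees compare one sparse graph with another. They leave open whether the best sparse graph is any good, and how large $K$ has to be.

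There are two obstacles to accuracy. The first is that the deleted couplings carry information. The second is collective. Even if every coupling is tiny, the network can amplify its own noise into large fluctuations that reach all of its processes, as chaotic populations do. A direct comparison between such a network and a perturbed copy loses a factor that is exponential in the horizon. We show that the second obstacle costs only a fixed amount of information per unit time, determined by the unstable modes, and that any group of processes can divide this cost among its members.

\subsection{Our Contributions}

We consider networks $dX=F(X)\,dt+dW$ of $m$ processes with a general nonlinear drift and Jacobian $J$. For a decay rate $\gamma>0$, let $R_\gamma$ be the average, along the trajectory, of $\sum_k(\lambda_k+\gamma)_+^2$, where the $\lambda_k$ are the eigenvalues of the symmetric part of $J$. Modes that decay faster than $\gamma$ contribute nothing to $R_\gamma$, however many there are.

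The central result is an inequality for the directed information rate into any set $S$ of processes, over any horizon (Theorem~\ref{thm:cut}):
\[
\I(X_{S^c}\to X_S)\ \le\ \frac{1}{4\gamma}\Big(\sum_{i\in S,\,j\notin S}\avg{J_{ij}^2}+R_\gamma\Big).
\]
The brackets denote the same average. The term $R_\gamma$ appears once, whatever the size of $S$.

From it we obtain an existence theorem (Theorem~\ref{thm:main}). Let each process keep $K$ parents, and let $\tau^2$ be the average energy of its remaining input. Split the processes into groups of size $N$ in any way, and let each group pool its members and their parents. The resulting graph has in-degree below $N(K+1)$, and its KL error per process and per unit time is at most
\[
\frac1{4\gamma}\Big(\tau+\sqrt{R_\gamma/N}\Big)^2 .
\]

Both terms are needed. For a wide class of pairwise networks, a constant multiple of $\tau^2$ is a lower bound for every graph of in-degree $K$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:near}). There are also networks on which no graph of in-degree $N-1$ asymptotically improves on an arbitrary partition into groups, and the cut inequality holds with asymptotic equality (Theorem~\ref{thm:sharp}).

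Finally, we extend the existence theorem to finite alphabets (Theorem~\ref{thm:finite}). There the role of $R_\gamma$ is played by the squared distance from the matrix of influences to the region where Dobrushin's condition holds.

\subsection{Related Work}

Optimal tree approximations go back to \citet{CL68}, and were carried over to directed information graphs by \citet{QKC13}. The approximation problem studied here is that of \citet{QPK15}. They work in discrete time, and we use the continuous-time form of their objective. Greedy selection under relaxed submodularity was also analyzed by \citet{DK11}. Another line of work learns networks that are assumed to be sparse \citep{GMM24}. We know of no earlier absolute bound on the approximation error that holds, uniformly in size and horizon, for general nonlinear networks with unstable dynamics.

Two special cases are understood. If a drift is an average of bounded functions of single processes, Maurey's sampling argument gives a sparse approximation of it \citep[see][]{Bar93}. That argument does not apply to an arbitrary function of many inputs. Propagation of chaos concerns approximation by independent processes, which is the case of in-degree zero. The closest result of that kind is due to \citet{LYZ24}, who prove sharp entropy estimates for pairwise interactions with unequal strengths. Their constants depend on the horizon, unless the marginals of the approximation satisfy a uniform log-Sobolev inequality.

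The link between instability and information is classical. \citet{Rue78} bounded the entropy of a smooth map by its positive Lyapunov exponents. Data-rate theorems express the information needed for control through unstable eigenvalues \citep{NEMM04}, and \citet{Li26} give a recent version with directed information, for linear plants with nonlinear sensors. \citet{MN05} study information flow in the Kalman-Bucy filter. In data assimilation, it is a working principle that observations need only cover the unstable subspace \citep{TU04}. \citet{SS15} prove accuracy of filters for deterministic chaotic signals, with suitable observation operators and small observation noise. Theorem~\ref{thm:cut} is an inequality in this spirit. It holds for nonlinear systems in which every coordinate has noise of order one, and it places no observability condition on $S$.

The proofs borrow several ideas. Coupling by a change of measure is used as in \citet{ATW06}. The idea of spending control only on the unstable directions comes from the ergodic theory of stochastic PDEs \citep{HM06}. The relation between information and filtering error is due to \citet{Dun70} and \citet{KZZ71}. The lower bounds use the method of \citet{BZ76}.

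\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:dig} states the approximation problem in continuous time. Section~\ref{sec:exist} gives the cut inequality and the existence theorem. Section~\ref{sec:opt} gives lower bounds. Finite alphabets are treated in Section~\ref{sec:finite} and computational cost in Section~\ref{sec:complexity}. Section~\ref{sec:concl} closes with open questions. The appendices contain the proofs.

\section{Notation and Information-Theoretic Definitions}\label{sec:notation}

\begin{itemize}
\item For $S\subseteq[m]:=\{1,\dots,m\}$, we write $x_S$ for a subvector, $X_S^t$ for the path of $X_S$ on $[0,t]$, and $X_S$ for its path over the whole horizon $[0,T]$.

\item The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\fro{\cdot}$. We put $M^{\sym}:=(M+M^\top)/2$. For symmetric $M$, the matrix $M_+$ is obtained by replacing the negative eigenvalues with zero. Singular values are denoted $s_k(M)$.

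\item A map is called \emph{smooth} if it has bounded, continuous first and second derivatives. Except in Section~\ref{sec:finite}, a \emph{network} is the solution of
\begin{equation}\label{eq:sde}
dX_i(t)=F_i(X(t))\,dt+dW_i(t),\qquad i\in[m],
\end{equation}
where $F$ is smooth and $W$ is a standard Brownian motion. The initial state is deterministic unless stated otherwise. We set $J_{ij}:=\partial_jF_i$ and $L:=\sup_x\|J(x)\|$. The sizes of the derivative bounds affect our results only where $L$ is displayed. For a function $f$ on $\R^m$,
\[
\avg{f}:=\frac1T\int_0^T\E f(X(t))\,dt .
\]

\item KL divergence is $\D(P\|Q)$ and mutual information is $\I(U;V)$, both in nats. We use the following standard facts.
\begin{itemize}
\item[(F1)] If $\E_Qe^\Lambda\le1$, then $\E_P\Lambda\le\D(P\|Q)$.
\item[(F2)] For every law $Q$, we have $\I(U;V)\le\E\,\D(P_{V|U}\|Q)$.
\item[(F3)] If $u$ is adapted, the law of $W-\int u\,dt$ has divergence at most $\frac12\E\int|u|^2dt$ from Wiener measure \citep{Leh13}.
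\item[(F4)] Let $dY=G(t)\,dt+dW'$ and $Y(0)=0$, where $G$ is square integrable and independent of the Brownian motion $W'$. Then $\I(G;Y)=\frac12\E\int_0^T|G(t)-\E[G(t)|Y^t]|^2dt$ \citep{Dun70}.
\item[(F5)] For $O\subseteq[m]$, the innovation $X_O(t)-X_O(0)-\int_0^t\E[F_O(X(s))|X_O^s]\,ds$ is a Brownian motion in the filtration of $X_O$ \citep{LS01}.
\end{itemize}
\end{itemize}

\section{Directed Information Graphs in Continuous Time}\label{sec:dig}

For a set $O$ containing $i$, define the prediction error
\begin{equation}\label{eq:e}
e_i(O):=\frac1{2T}\int_0^T\E\Var\big(F_i(X(t))\,\big|\,X_O^t\big)\,dt .
\end{equation}
Directed information rates are differences of such errors \citep{KZZ71,WKP13}. For $i\notin B$ and $S\subseteq[m]$,
\[
\I(X_B\to X_i):=e_i(\{i\})-e_i(B\cup\{i\}),\qquad
\I(X_{S^c}\to X_S):=\sum_{i\in S}e_i(S).
\]

Consider a graph with parent sets $B=\{B(i)\}_{i=1}^m$. An \emph{approximation} on this graph is the law $Q$ of a system $dX_i=b_i\,dt+dW_i$ with the same initial state, where $b_i(t)$ is a bounded functional of $X^t_{B(i)\cup\{i\}}$. If $P$ is the law of \eqref{eq:sde}, Girsanov's theorem gives $\D(P\|Q)=\frac12\sum_i\E\int_0^T(F_i-b_i)^2dt$. The infimum is approached by truncating the conditional expectations of the $F_i$.

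\begin{definition}
The \emph{error} of the graph $B$ is
\[
\Err(B):=\inf_Q\frac1T\D(P\|Q)=\sum_{i=1}^me_i(B(i)\cup\{i\}).
\]
Its minimum over graphs of in-degree at most $K$ is denoted $\Err^*_K$.
\end{definition}

Minimizing $\Err(B)$ is the same as maximizing $\sum_i\I(X_{B(i)}\to X_i)$, which is the objective of \citet{QPK15}. Adding parents never increases the error. We want to know when $\Err^*_K/m$ is small for a $K$ that depends on neither $m$ nor $T$.

\section{Existence of Bounded In-Degree Approximations}\label{sec:exist}

\subsection{Unstable Modes}

\begin{definition}
For $\gamma>0$, the \emph{instability} of the network at rate $\gamma$ is
\[
R_\gamma:=\avg{\fro{(J^{\sym}+\gamma\,\Id)_+}^2}=\Big\langle\sum_k\big(\lambda_k(J^{\sym})+\gamma\big)_+^2\Big\rangle .
\]
\end{definition}

A drift that contracts distances at rate $\gamma$ has $R_\gamma=0$. In general the unstable directions may change with the state, and only their average strength matters.

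\begin{example}\label{ex:mf}
Let $F_i(x)=-x_i+g_i(x)$, where the $g_i$ are any smooth functions with $|\partial_jg_i|\le w/m$. Then $R_1\le\avg{\fro{\nabla g}^2}\le w^2$, for every $m$. For large $w$ this class contains complicated dynamics. For instance, the averages of three equal populations can be made to follow any smooth vector field on $\R^3$, up to noise of order $m^{-1/2}$.
\end{example}

\begin{example}\label{ex:rate}
Let $F_i(x)=-x_i+\sum_jC_{ij}\psi(x_j)$ with $0\le\psi'\le1$. The inequality $\lambda_k(M^{\sym})\le s_k(M)$ \citep[Chapter III]{Bha97} gives $R_\gamma\le\sum_k(s_k(C)-1+\gamma)_+^2$. Only the singular values of $C$ above $1-\gamma$ count.
\end{example}

\subsection{Directed Information Across a Cut}

\begin{theorem}\label{thm:cut}
For every network, every horizon, every $S\subseteq[m]$ and every $\gamma>0$,
\[
\I(X_{S^c}\to X_S)\le\frac1{4\gamma}\Big(\sum_{i\in S,\,j\notin S}\avg{J_{ij}^2}+R_\gamma\Big).
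\]
\end{theorem}

Appendix~\ref{app:cut} contains the proof. The idea is to ask how much $X_S$ can ever reveal about one small increment of the noise outside $S$. We delete the increment, and then alter the later noise so that $X_S$ does not change at all. The energy of the alteration bounds the information. The stable part of the disturbance fades without help, so we pay only to suppress its unstable part and to cancel its effect on $S$.

Summing over the parts of a partition gives a first existence result.

\begin{corollary}\label{cor:blocks}
Partition $[m]$ in any way into $q$ groups of size at most $N$, and let the parents of each process be the other members of its group. Then
\[
\Err^*_{N-1}\le\Err(B)\le\frac1{4\gamma}\Big(\sum_{i,j\text{ in different groups}}\avg{J_{ij}^2}+qR_\gamma\Big).
\]
\end{corollary}

For Example~\ref{ex:mf}, with $q=\lceil m/N\rceil$, the error per process is at most $\frac{w^2}{4}(\frac1N+\frac2m)$. Thus about $w^2/(4\varepsilon)$ parents give error $\varepsilon$ in a large network, whatever the functions $g_i$ are. The out-degrees are bounded as well.

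\subsection{Networks with Strong Parents}

A partition may be forced to cut many strong edges, as happens when these edges form an expander. We therefore let each process keep some parents of its own.

\begin{definition}\label{def:res}
Let $A(i)\subseteq[m]\setminus\{i\}$. A smooth map $g_i:\R^m\to\R^{d_i}$ is a \emph{residual input} for $A(i)$ if
\[
F_i(x)=\varphi_i\big(x_{A(i)\cup\{i\}},\,g_i(x)\big)
\]
for a measurable $\varphi_i$ that is $1$-Lipschitz in its second argument. Its \emph{energy} is $\tau_i^2:=\avg{\fro{\nabla g_i}^2}$. We write $\tau^2:=\frac1m\sum_i\tau_i^2$.
\end{definition}

A residual input always exists, since we may take $F_i$ minus any smooth function of $x_{A(i)\cup\{i\}}$. The dimension $d_i$ is unrestricted, and so is the way in which $\varphi_i$ depends on the retained parents.

\begin{center}
\begin{tabular}{l}
\textbf{Algorithm 1.} \textsc{GroupParents}\\ \hline
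\textbf{Input:} $\{A(i)\}_{i=1}^m$, $N$\\ \hline
1. Partition $[m]$ in any way into $q=\lceil m/N\rceil$ groups of size at most $N$\\
2. \textbf{For} each group $S$\\
3. \quad $O(S)\gets S\cup\bigcup_{j\in S}A(j)$\\
4. \quad \textbf{For} $i\in S$: \ $B(i)\gets O(S)\setminus\{i\}$\\
5. \textbf{Return} $\{B(i)\}_{i=1}^m$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Suppose that $|A(i)|\le K$ for all $i$. Algorithm~1 returns a graph of in-degree at most $N(K+1)-1$. For every horizon, every $\gamma>0$ and every choice of residual inputs,
\[
\frac{\Err(B)}m\le\frac1{4\gamma}\Big(\tau+\sqrt{qR_\gamma/m}\Big)^2 .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. We cannot apply Theorem~\ref{thm:cut} to $O(S)$, because strong edges enter that set. Instead we attach imaginary sensors to the residual inputs of $S$ and apply it to them. The sensors receive little information. For that reason they predict well, and for the same reason little is lost when they are taken away.

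\begin{example}\label{ex:tail}
Suppose that process $i$ interacts with the others through $\sum_jC_{ij}\psi(x_j)$ or $\psi(\sum_jC_{ij}x_j)$, with $|\psi'|\le1$, or through $\sum_jC_{ij}\sin(x_j-x_i)$. Let $A(i)$ hold the $K$ indices $j\ne i$ with the largest $|C_{ij}|$. Let $g_i$ be the sum, over the remaining $j\neq i$, of $C_{ij}\psi(x_j)$, $C_{ij}x_j$ or $C_{ij}(\cos x_j,\sin x_j)$, respectively. In each case
\begin{equation}\label{eq:tail}
\tau_i^2\le\sum_{j\notin A(i)\cup\{i\}}C_{ij}^2 .
\end{equation}
If $\sum_j|C_{ij}|\le w$, this is at most $w^2/K$. The error per process is then at most $\varepsilon$ whenever $K\ge w^2/(\gamma\varepsilon)$ and $N\ge2R_\gamma/(\gamma\varepsilon)$.
\end{example}

\begin{remark}
One more parent per process suffices to add a Hamiltonian cycle. The same error bounds therefore hold for connected approximations, and even for strongly connected ones.
\end{remark}

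\begin{remark}\label{rem:stat}
For a stationary network with finite second moments, Theorems~\ref{thm:cut} and~\ref{thm:main} bound the upper limits of their left sides as $T\to\infty$. See the end of Appendix~\ref{app:main}.
\end{remark}

\subsection{Other Measures of Instability}

The symmetric part of $J$ can overstate instability, since some directions grow briefly and then decay. Finite-time Lyapunov exponents can be used instead. Divide $[0,T]$ into windows of length $\ell$, and let $\Psi_n$ be the flow of $\dot v=J(X(t))v$ across window $n$. Define
\[
R_\gamma^{(\ell)}:=\frac\ell T\sum_n\E\sum_k\Big(\frac1\ell\log s_k(\Psi_n)+\gamma\Big)_+^2 .
\]

\begin{proposition}\label{prop:lyap}
Theorem~\ref{thm:main} holds with $R_\gamma^{(\ell)}$ in place of $R_\gamma$ if its right side is multiplied by $e^{(10L+4\gamma)\ell}$.
\end{proposition}

For a network in thermal equilibrium, groups are not needed at all, however many unstable modes there are. The price is a bound of order $\tau_i$ in place of $\tau_i^2$.

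\begin{proposition}\label{prop:rev}
Let $F=-\nabla V$, and let $X(0)$ have density proportional to $e^{-2V}$ and finite second moments. If $g_i$ is a scalar residual input for $A(i)$, then $\limsup_{T\to\infty}e_i(A(i)\cup\{i\})\le\tau_i$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Near-Optimality of the Approximations}\label{sec:opt}

\subsection{The Cost of Deleted Couplings}

No choice of other parents, and no amount of memory, can make up for a deleted coupling with a nonzero mean effect.

\begin{theorem}\label{thm:lower}
If $T\ge1/L$ and $i\in O$, then
\[
e_i(O)\ge\frac3{14LT}\int_{1/L}^T\sum_{j\notin O}\big(\E J_{ij}(X(t))\big)^2dt .
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. With Theorem~\ref{thm:main}, it compares Algorithm~1 with the optimum of \citet{QPK15}. The comparison allows a larger in-degree, and uses no submodularity.

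\begin{corollary}\label{cor:near}
Let $F_i(x)=f_i(x_i)+\sum_{j\ne i}C_{ij}\psi(x_j)$ with $0\le\psi'\le1$. Assume that $T\ge2/L$ and that $\E\psi'(X_j(t))\ge\eta>0$ for all $j$ and $t$. Let $A(i)$ hold the $K$ largest couplings into $i$, in absolute value. Then the output of Algorithm~1 satisfies
\[
\Err(B)\le\frac{5L}{\gamma\eta^2}\,\Err^*_K+\frac{qR_\gamma}{2\gamma}.
\]
\end{corollary}

\begin{proof}
Let $\Sigma$ be the sum over $i$ of the right side of \eqref{eq:tail}. Any other choice of at most $K$ parents leaves a sum at least as large. Theorem~\ref{thm:lower} therefore gives $\Err^*_K\ge3\eta^2\Sigma/(28L)$. Theorem~\ref{thm:main} gives $\Err(B)\le(\Sigma+qR_\gamma)/(2\gamma)$.
\end{proof}

\subsection{The Cost of Unstable Modes}

Corollary~\ref{cor:blocks} makes no effort to choose good groups. In the worst case, no effort would help.

\begin{theorem}\label{thm:sharp}
Fix integers $p,N\ge1$ and reals $c>0$, $\gamma>0$ and $\lambda>-\gamma$. For each $m>2p$ there is a linear network $F(x)=Jx$ with the following properties.
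\begin{enumerate}
\item[(a)] The matrix $J$ is normal. It has $2p$ eigenvalues with real part $\lambda$, and the others equal $-\gamma$. Hence $R_\gamma=2p(\lambda+\gamma)^2$.
\item[(b)] The sum $\sum_{j\ne i}J_{ij}^2$ is the same for all $i$, and tends to $\bar\tau^2:=2pc^2/N$ as $m\to\infty$.
\item[(c)] The best graph of in-degree $N-1$ satisfies
\[
\liminf_{m,T\to\infty}\frac{\Err^*_{N-1}}m\ge\frac pN\Big(\lambda+\sqrt{\lambda^2+c^2}\Big).
\]
\end{enumerate}
If $\gamma^2=\lambda^2+c^2$, this lower bound equals $(\bar\tau^2+R_\gamma/N)/(4\gamma)$, which is the limit of the upper bound per process in Corollary~\ref{cor:blocks}.
\end{theorem}

Appendix~\ref{app:sharp} contains the proof. In the case of equality, the ratio of $R_\gamma/N$ to $\bar\tau^2$ is $(\gamma+\lambda)/(\gamma-\lambda)$, which takes every positive value. So neither coefficient in Theorem~\ref{thm:cut} can be lowered. These extremal networks have $L$ growing with $m$, and they have a stationary law only when $\lambda<0$.

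The instability term cannot be dropped for stable networks either. Take $\gamma=1$, $\lambda=-c$ and $p=N/c$, where $1/c$ is a large integer. Then $\bar\tau^2=2c$ is as small as we like and $R_1\le2N/c$, yet in-degree $N-1$ leaves a limiting error of at least $\sqrt2-1$ per process. At a fixed coupling energy, the in-degree must therefore grow linearly with $R_1$.

\section{Finite-Alphabet Networks}\label{sec:finite}

Now let each process take values in a finite set $\sfX$ and carry a Poisson clock of rate one. When clock $i$ rings, $X_i$ is redrawn from a distribution $p_i(\cdot|X)$ whose entries are at least $\delta>0$. The initial state is deterministic, and only changes of state are observed. After rescaling time, every continuous time Bayesian network with positive rates has this form \citep{NSK02}.

An approximation now assigns jump rates $b_i(a,t)$ that depend on the past of $X_{B(i)\cup\{i\}}$. By the likelihood formula for point processes \citep{Bre81}, its divergence rate is
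\begin{equation}\label{eq:jumploss}
\sum_i\frac1T\,\E\int_0^T\sum_{a\ne X_i(t)}\phi\big(p_i(a|X(t)),\,b_i(a,t)\big)\,dt,
\qquad\phi(p,b):=p\log\frac pb-p+b .
\end{equation}
We let $e_i(O)$ be the minimum of the $i$th term over rates that depend on the past of $X_O$. It is attained by conditional expectations. The errors $\Err(B)$ and $\Err^*_K$ are defined as before.

Let $c_{ij}$ be the largest total variation distance between $p_i(\cdot|x)$ and $p_i(\cdot|x')$, over states that differ only at $j$. Suppose that, entrywise,
\begin{equation}\label{eq:split}
c\le c^{\mathrm s}+c^{\mathrm u},
\end{equation}
where both matrices are nonnegative and the row and column sums of $c^{\mathrm s}$ are at most $1-\gamma$, with $0<\gamma\le1$. Put $R:=\fro{c^{\mathrm u}}^2$. The case $R=0$ is a form of the uniqueness condition of \citet{Dob70}.

A residual input is a map $g_i:\sfX^m\to\R^{d_i}$ with $p_i(\cdot|x)=\varphi_i(x_{A(i)\cup\{i\}},g_i(x))$, where $\varphi_i$ takes values in $\R^{\sfX}$ and is $1$-Lipschitz in its second argument. Its energy is $\tau_i^2:=\sum_jd_{ij}^2$, where $d_{ij}$ is the largest value of $|g_i(x)-g_i(x')|$ over states that differ only at $j$.

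\begin{theorem}\label{thm:finite}
For every horizon, the output of Algorithm~1 satisfies
\[
\frac{\Err(B)}m\le\frac9{\gamma^2\delta^2}\Big(\tau^2+\frac{qR}m\Big).
\]
\end{theorem}

For example, let the update rules be arbitrary subject to $c_{ij}\le w/m$. Taking $A(i)=\emptyset$, $g_i=p_i$, $c^{\mathrm s}=0$ and $c^{\mathrm u}=c$ gives $\Err^*_{N-1}/m\le36w^2/(\delta^2N)$. More generally, residual inputs of small energy exist as soon as the total influence on each process is bounded.

\begin{corollary}\label{cor:finite}
Suppose that \eqref{eq:split} holds and that $\sum_jc_{ij}\le w$ for all $i$. For every $\varepsilon>0$ there is a $K$, depending only on $\varepsilon,w,R,\gamma,\delta$ and $|\sfX|$, such that $\Err^*_K\le\varepsilon m$.
\end{corollary}

Both results are proved in Appendix~\ref{app:finite}. In the generality of Corollary~\ref{cor:finite}, our $K$ is of tower type in $1/\varepsilon$. We do not claim that the bounds of this section are sharp.

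\section{Complexity of the Proposed Algorithm}\label{sec:complexity}

Algorithm~1 takes time $O(mN(K+1))$. In Example~\ref{ex:tail}, the sets $A(i)$ are read from the coupling matrix in time $O(m^2)$. No directed information is computed. For comparison, exhaustive search evaluates $m\binom{m-1}K$ directed informations, and greedy search evaluates $O(Km^2)$.

These costs are for finding the graph. The drifts that attain $\Err(B)$ are conditional expectations given the whole past of the parents, as the definition of directed information requires. We prove nothing about the cost of computing them or of estimating them from data.

\section{Conclusion}\label{sec:concl}

A dense stochastic network has an accurate sparse description when its weak couplings have little energy and its unstable modes are few. Each process pays for its own deleted couplings, while the cost of instability is shared within any group. The size of the network and the horizon play no further role, and both costs are unavoidable in general.

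Several questions remain. Our proofs use continuous time, where the errors of the members of a group add up to the directed information into the group. In discrete time this identity has an extra term for simultaneous dependence, which we have not bounded. We also do not know whether the in-degree $N(K+1)$ can be reduced to order $N+K$, or whether Corollary~\ref{cor:finite} holds with a polynomial bound.

\appendix

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

The first lemma limits how much side information can improve prediction. For a process $Z$, define $e_i(O;Z)$ as in \eqref{eq:e}, but conditioning on $(X_O^t,Z^t)$.

\begin{lemma}\label{lem:side}
Let $Z$ be a continuous process. Suppose that $X$ and $Z$ are adapted to a filtration in which $W$ is a Brownian motion. The state $X(0)$ may be random with finite second moments. Then
\[
\sum_{i\in O}\big(e_i(O)-e_i(O;Z)\big)\le\frac1T\,\I(Z;X_O),
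\]
and each term of the sum is nonnegative.
\end{lemma}

\begin{proof}
Put $\widehat F(t):=\E[F_O(X(t))|X_O^t]$ and $\widetilde F(t):=\E[F_O(X(t))|X_O^t,Z^t]$. By orthogonality, the $i$th term equals $\frac1{2T}\E\int_0^T(\widetilde F_i-\widehat F_i)^2dt$.

Let $\nu$ be the innovation in (F5). Let $u$ be a step process whose value $u_l$ on $(t_l,t_{l+1}]$ is a bounded function of $(X_O^{t_l},Z^{t_l})$. Consider the following function of the two paths:
\[
\Lambda:=\sum_l\Big(u_l\cdot\big(\nu(t_{l+1})-\nu(t_l)\big)-\tfrac12|u_l|^2(t_{l+1}-t_l)\Big).
\]
Under the product of the laws of $X_O$ and $Z$, the process $\nu$ remains a Brownian motion when all of $Z$ is revealed. So $e^\Lambda$ has mean one under that law. Under the joint law, $d\nu=(F_O-\widehat F)\,dt+dW_O$. Hence (F1) gives
\[
\I(Z;X_O)\ge\E\Lambda=\E\int_0^T\Big(u\cdot(\widetilde F-\widehat F)-\tfrac12|u|^2\Big)dt .
\]
Bounded step processes are dense among square integrable progressive processes. Letting $u$ tend to $\widetilde F-\widehat F$ proves the lemma.
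\end{proof}

The second lemma bounds information by the cost of controlling the linearized dynamics. Write $H:=S^c$, and let $J_{HH}(s)$ and $J_{SH}(s)$ denote blocks of $J(X(s))$.

\begin{lemma}\label{lem:control}
Let $\Gamma(s)$ be a bounded $|H|\times|H|$ matrix process that is progressively measurable in the filtration of $W$. Let $\Phi$ solve
\[
\partial_s\Phi(s,t)=\big(J_{HH}(s)-\Gamma(s)\big)\Phi(s,t),\qquad\Phi(t,t)=\Id .
\]
Then
\[
\I(W_H;X_S)\le\frac12\,\E\int_0^T\!\!\int_0^s\Big(\fro{J_{SH}(s)\Phi(s,t)}^2+\fro{\Gamma(s)\Phi(s,t)}^2\Big)\,dt\,ds .
\]
\end{lemma}

\begin{proof}
Divide $[0,T]$ at the times $t_n=n\Delta$. We will let $\Delta\to0$. The constants in $O(\cdot)$ are deterministic and do not depend on $n$ or $\Delta$. Let $\Xi_n$ be the path $W_H(s)-W_H(t_n)$ on $[t_n,t_{n+1}]$. Let $\xi_n$ be its endpoint and $\zeta_n$ its supremum norm.

\emph{Step 1: one increment at a time.} The path $\Xi_n$ is independent of $W^{t_n}$, and $W^{t_n}$ determines $\Xi_0,\dots,\Xi_{n-1}$. By the chain rule,
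\begin{equation}\label{eq:chain}
\I(W_H;X_S)=\sum_n\I(\Xi_n;X_S\mid\Xi_0,\dots,\Xi_{n-1})\le\sum_n\I(\Xi_n;X_S\mid W^{t_n}).
\end{equation}

\emph{Step 2: deleting an increment.} Fix $n$. The \emph{reference system} is \eqref{eq:sde} started from $X(t_n)$ at time $t_n$, with the noise of $H$ switched off during $[t_n,t_{n+1}]$. It is driven by the increments of $W_S$ after $t_n$ and of $W_H$ after $t_{n+1}$. Call these increments $U$. Let $Q_n$ be the law of the $S$-coordinates of the reference system. It depends only on $X(t_n)$.

On $[t_n,T]$, define $X':=X+z$, where $z_S=0$ and
\[
z_H(s)=-\Xi_n(s\wedge t_{n+1})+\int_{t_n}^s\Big(F_H(X+z)-F_H(X)-\mathbf 1_{\{\sigma>t_{n+1}\}}\Gamma z_H\Big)(\sigma)\,d\sigma .
\]
This Lipschitz equation has a unique solution for each path. Set
\[
u_S:=F_S(X')-F_S(X),\qquad u_H(s):=\mathbf 1_{\{s>t_{n+1}\}}\Gamma(s)z_H(s).
\]
Substitution gives
\begin{align*}
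dX'_S&=F_S(X')\,ds+(dW_S-u_S\,ds),\\
dX'_H&=F_H(X')\,ds+\mathbf 1_{\{s>t_{n+1}\}}(dW_H-u_H\,ds).
\end{align*}
So $X'$ is the pathwise solution of the reference system driven by $U-\int u\,ds$, and $X'_S=X_S$. Given $(W^{t_n},\Xi_n)$, the noise $U$ is Brownian and $u$ is adapted to it. By (F3) and data processing, the conditional law of $X_S$ on $[t_n,T]$ has divergence at most $\frac12\E[\int|u|^2ds\mid W^{t_n},\Xi_n]$ from $Q_n$. The earlier part of $X_S$ is determined by $W^{t_n}$. Hence, by (F2),
\begin{equation}\label{eq:onestep}
\I(\Xi_n;X_S\mid W^{t_n})\le\frac12\,\E\int_{t_n}^T|u|^2ds .
\end{equation}

\emph{Step 3: linearization.} Gronwall's inequality gives $\sup|z|=O(\zeta_n)$, and so $\sup|u|=O(\zeta_n)$. Thus $z_H(t_{n+1})=-\xi_n+O(\Delta\zeta_n)$. After $t_{n+1}$ we have $\dot z_H=(J_{HH}-\Gamma)z_H+O(\zeta_n^2)$, and therefore
\[
z_H(s)=-\Phi(s,t_{n+1})\xi_n+O(\Delta\zeta_n+\zeta_n^2).
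\]
Also $u_S=J_{SH}z_H+O(\zeta_n^2)$. It follows that
\begin{equation}\label{eq:quad}
\int_{t_n}^T|u|^2ds=\xi_n^\top M(t_{n+1})\xi_n+O(\Delta\zeta_n^2+\zeta_n^3),
\end{equation}
where
\[
M(t):=\int_t^T\Phi(s,t)^\top\big(J_{SH}^\top J_{SH}+\Gamma^\top\Gamma\big)(s)\,\Phi(s,t)\,ds .
\]
The expectations of the error terms in \eqref{eq:quad} sum to $O(\Delta^{1/2})$.

\emph{Step 4: the limit.} The process $M$ is not adapted, but it is bounded and Lipschitz in $t$, with deterministic constants. Let $Z_n:=\sum_{l\le n}(\xi_l\xi_l^\top-\Delta\,\Id)$. Summation by parts gives
\[
\sum_n\xi_n^\top M(t_{n+1})\xi_n=\Delta\sum_n\tr M(t_{n+1})+O\big(\max_n\fro{Z_n}\big).
\]
The $Z_n$ form a martingale with $\E\fro{Z_n}^2=O(\Delta)$. By Doob's inequality, the last term has expectation $O(\Delta^{1/2})$. Combining this with \eqref{eq:chain}--\eqref{eq:quad} and letting $\Delta\to0$ gives $\I(W_H;X_S)\le\frac12\E\int_0^T\tr M(t)\,dt$. This is the claimed bound.
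\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
The path $X_H^t$ solves a Lipschitz integral equation with inputs $X_S^t$ and $W_H^t$, so it is determined by them. Thus $e_i(S;W_H)=0$, and Lemma~\ref{lem:side} gives $\I(X_H\to X_S)\le\I(W_H;X_S)/T$.

In Lemma~\ref{lem:control}, choose $\Gamma:=(J_{HH}^{\sym}+\gamma\,\Id)_+$. The symmetric part of $J_{HH}-\Gamma$ is then at most $-\gamma\,\Id$, so $\|\Phi(s,t)\|\le e^{-\gamma(s-t)}$. Since $\int_0^se^{-2\gamma(s-t)}dt\le1/(2\gamma)$, we obtain
\begin{equation}\label{eq:cutH}
\I(X_H\to X_S)\le\frac1T\,\I(W_H;X_S)\le\frac1{4\gamma}\avg{\fro{J_{SH}}^2+\fro{(J_{HH}^{\sym}+\gamma\,\Id)_+}^2}.
\end{equation}
By Cauchy interlacing, the $k$th largest eigenvalue of $J_{HH}^{\sym}$ is at most that of $J^{\sym}$. So the second term in the brackets has average at most $R_\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

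\begin{proof}
The degree bound follows from $|O(S)|\le N(K+1)$. Fix a group $S$ and a number $\theta>0$. Write $O:=O(S)$, $G:=(g_i)_{i\in S}$ and $\tau_S^2:=\sum_{i\in S}\tau_i^2$. Extend the network by new processes
\[
dY=\sqrt\theta\,G(X)\,dt+dW',\qquad Y(0)=0,
\]
where $W'$ is an independent Brownian motion. They do not affect $X$. Apply \eqref{eq:cutH} to the extended network, with $Y$ as the observed side of the cut and all of $X$ as the hidden side. With $\widehat G(t):=\E[G(X(t))|Y^t]$, it reads
\begin{equation}\label{eq:beta}
\frac\theta{2T}\,\E\int_0^T|G-\widehat G|^2dt\le\frac1T\,\I(W;Y)\le\beta:=\frac{\theta\tau_S^2+R_\gamma}{4\gamma}.
\end{equation}

For $i\in S$, the estimate $\varphi_i(X_{A(i)\cup\{i\}}(t),\widehat g_i(t))$ is a function of $(X_O^t,Y^t)$. It differs from $F_i(X(t))$ by at most $|g_i-\widehat g_i|$. So \eqref{eq:beta} gives $\sum_{i\in S}e_i(O;Y)\le\beta/\theta$.

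The path $X_O$ is a function of $W$, so $\I(Y;X_O)\le\I(W;Y)\le\beta T$. We apply Lemma~\ref{lem:side} and drop the nonnegative terms with $i\in O\setminus S$. This gives
\[
\sum_{i\in S}e_i(O)\le\frac\beta\theta+\beta .
\]
Summing over the $q$ groups,
\[
\Err(B)\le\frac1{4\gamma}\Big(1+\frac1\theta\Big)\big(\theta m\tau^2+qR_\gamma\big).
\]
The infimum over $\theta>0$ is $(\sqrt m\,\tau+\sqrt{qR_\gamma})^2/(4\gamma)$.
\end{proof}

To justify Remark~\ref{rem:stat}, return to a general cut $(S,H)$. Condition on $X_S(0)$ and use $(X_H(0),W_H)$ as the side information. The mutual information in \eqref{eq:cutH} becomes
\[
\I(X_H(0);X_S\mid X_S(0))+\I(W_H;X_S\mid X(0)).
\]
Lemma~\ref{lem:control} bounds the second term as before. For the first, subtract $(1-s)_+X_H(0)$ from $X_H(s)$. The result has hidden initial state zero and the same $S$-coordinates. It solves \eqref{eq:sde} with the noise shifted by a drift that has norm at most $(L+1)|X(0)|$ and vanishes after time one. By (F2) and (F3), the first term is at most $\frac12(L+1)^2\E|X(0)|^2$. So the right sides of \eqref{eq:cutH} and, for fixed $\theta$, of \eqref{eq:beta} increase by $O(1/T)$. The rest of each proof is unchanged.

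\section{Proofs of Propositions~\ref{prop:lyap} and~\ref{prop:rev}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:lyap}]
We change only the feedback used to derive \eqref{eq:beta}. Let $\Psi(s,t)$ be the flow of $\dot v=J(X)v$. Within one window, it and its inverse have norm at most $e^{L\ell}$. Put $\Theta_{-1}:=0$ and
\[
\Theta_n:=\Big(\frac1{2\ell}\log(\Psi_n\Psi_n^\top)+\gamma\,\Id\Big)_+,\qquad n\ge0 .
\]
The singular value decomposition shows that $\|e^{-\ell\Theta_n}\Psi_n\|\le e^{-\gamma\ell}$. On the window $[n\ell,(n+1)\ell)$, use the adapted feedback
\[
\Gamma(s):=\Psi(s,n\ell)\,\Theta_{n-1}\,\Psi(s,n\ell)^{-1}.
\]
It satisfies $\fro{\Gamma(s)}\le e^{2L\ell}\fro{\Theta_{n-1}}$. For $t\le s$ in this window, differentiation shows that
\[
\Phi(s,t)=\Psi(s,n\ell)\,e^{-(s-t)\Theta_{n-1}}\,\Psi(t,n\ell)^{-1}.
\]
If $t$ lies in window $a$ and $s$ in window $b>a$, then $\Phi(s,t)$ is a product of such expressions. It can be regrouped into the $b-a-1$ factors $e^{-\ell\Theta_n}\Psi_n$ with $a\le n\le b-2$, three factors of norm at most $e^{L\ell}$, and two of norm at most one. In all cases,
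\[
\|\Phi(s,t)\|\le e^{(3L+2\gamma)\ell}e^{-\gamma(s-t)}.
\]
Lemma~\ref{lem:control} now gives \eqref{eq:beta} with $\beta=e^{(10L+4\gamma)\ell}(\theta\tau_S^2+R_\gamma^{(\ell)})/(4\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rev}]
Write $g:=g_i$. The network is stationary and reversible, with Dirichlet form $\frac12\E|\nabla g|^2$. By the spectral theorem, $\E\,g(X(0))g(X(t))=\int e^{-\lambda t}\mu(d\lambda)$ for a finite measure $\mu$ on $[0,\infty)$ with $\int\lambda\,d\mu=\tau_i^2/2$.

Let $dY=g(X)\,dt+dW'$. For $a>0$, estimate $g(X(t))$ by $\int_0^tae^{-a(t-s)}dY(s)$. As $t\to\infty$, the mean squared error tends to
\[
\frac a2+\int\frac\lambda{a+\lambda}\,\mu(d\lambda)\le\frac a2+\frac{\tau_i^2}{2a}.
\]
The infimum of the right side over $a$ is $\tau_i$. So (F4) gives $\limsup_T\I(X;Y)/T\le\tau_i/2$. With $O=A(i)\cup\{i\}$, the estimate of Appendix~\ref{app:main} and (F4) give $e_i(O;Y)\le\I(X;Y)/T$. Lemma~\ref{lem:side} then gives $e_i(O)\le2\,\I(X;Y)/T$.
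\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following form of the bound of \citet{BZ76}.

\begin{lemma}\label{lem:bz}
Let $h:[0,t]\to\R^m$ be deterministic and Lipschitz, with $h(0)=0$ and $h_O\equiv0$. Then
\[
\Big(\E\big[(J(X(t))h(t))_i\big]\Big)^2\le\E\Var\big(F_i(X(t))\mid X_O^t\big)\cdot\E\int_0^t|\dot h-J(X)h|^2ds .
\]
\end{lemma}

\begin{proof}
The process $X+\epsilon h$ solves \eqref{eq:sde} with noise $W+\int u^\epsilon ds$, where $u^\epsilon:=\epsilon\dot h-F(X+\epsilon h)+F(X)$. This drift is uniformly $O(\epsilon)$. By Girsanov's theorem, $X+\epsilon h$ has the law of $X$ under the density $\mathcal E^\epsilon:=\exp(-\int u^\epsilon\cdot dW-\frac12\int|u^\epsilon|^2ds)$. The shift leaves $X_O$ unchanged. So for every bounded function $b$ of $X_O^t$,
\[
\E\big[\big(F_i(X(t)+\epsilon h(t))-b\big)\mathcal E^\epsilon\big]=\E\big[F_i(X(t))-b\big].
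\]
As $\epsilon\to0$, the ratio $(1-\mathcal E^\epsilon)/\epsilon$ tends in $L^2$ to $Z:=\int_0^t(\dot h-J(X)h)\cdot dW$. Differentiating at zero gives $\E[(J(X(t))h(t))_i]=\E[(F_i(X(t))-b)Z]$. Now apply the Cauchy-Schwarz inequality, and let $b$ tend to $\E[F_i(X(t))|X_O^t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t\ge1/L$. Let $v_j:=\E J_{ij}(X(t))$ for $j\notin O$, and let $v_O:=0$. Take $h(s):=(1-L(t-s))_+\,v$. The left side in Lemma~\ref{lem:bz} is $|v|^4$, and
\[
\int_0^t|\dot h-Jh|^2ds\le L|v|^2\int_0^1(1+\sigma)^2d\sigma=\tfrac73L|v|^2 .
\]
So the expected conditional variance is at least $3|v|^2/(7L)$. Insert this in \eqref{eq:e}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Write $\iota:=\sqrt{-1}$ and $\kappa:=\sqrt{\lambda^2+c^2}$. For $k\in[p]$, let
\[
u_k(j):=m^{-1/2}e^{2\pi\iota kj/m},\qquad\omega_k:=c\sqrt{m/N}+km^{1/4}.
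\]
Since $m>2p$, the vectors $u_k$ and their conjugates are orthonormal. Define the real circulant matrix
\[
J:=-\gamma\,\Id+\sum_{k=1}^p2\re\big[(\lambda+\gamma+\iota\omega_k)\,u_ku_k^*\big].
\]
Then $Ju_k=(\lambda+\iota\omega_k)u_k$, which gives (a). The entries of $J+\gamma\,\Id$ are $O(m^{-1/2})$. Each of its rows and columns has squared norm $\frac2m\sum_k((\lambda+\gamma)^2+\omega_k^2)$, which tends to $2pc^2/N$. This gives (b).

For (c), it suffices to bound $e_i(O)$ from below when $i\in O$ and $|O|=N$. Fix $t_0>0$ and let $t\ge t_0$. The estimates below are for $m\to\infty$, and are uniform in $i$, $O$ and $t$. For $\sigma\in[-t_0,0]$, put
\[
a(\sigma):=\frac{\sinh\kappa(\sigma+t_0)}{\sinh\kappa t_0},\qquad
v(\sigma):=\sum_k2\re\big[\alpha_ke^{\iota\omega_k\sigma}u_k\big],
\]
where the unit complex numbers $\alpha_k$ satisfy $\iota\alpha_ku_k(i)=m^{-1/2}$. Then $|v|^2=2p$, the entries of $v$ are $O(m^{-1/2})$, and $Jv=\dot v+\lambda v$.

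Let $\Pi$ be the projection onto the coordinates in $O$. In Lemma~\ref{lem:bz}, take $h(t+\sigma):=a(\sigma)(v(\sigma)-\Pi v(\sigma))$, with $h=0$ before time $t-t_0$. Since $|\Pi v|=O(m^{-1/2})$ and $\|J\Pi\|=O(1)$,
\begin{equation}\label{eq:defect}
\dot h-Jh=(\dot a-\lambda a)v-a\,\Pi\dot v+O(m^{-1/2})
\end{equation}
in Euclidean norm. The first two terms have bounded norms, and their inner product is $O(m^{-1/2})$.

Each coordinate of $\dot v$ is a sum of $p$ cosines, with frequencies $\omega_k$ and amplitudes $2\omega_k/\sqrt m\to2c/\sqrt N$. All sums and nonzero differences of the frequencies are at least $m^{1/4}$ in absolute value. Integration by parts removes the oscillating terms, so $\int a^2\dot v_j^2\to(2pc^2/N)\int a^2$. We sum this over $j\in O$ and use \eqref{eq:defect} to get
\[
\int|\dot h-Jh|^2\ \longrightarrow\ 2p\int_{-t_0}^0\big((\dot a-\lambda a)^2+c^2a^2\big)\,d\sigma=2p\,(\kappa\coth\kappa t_0-\lambda).
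\]
The last equality holds because $\ddot a=\kappa^2a$, so the integrand is the derivative of $a\dot a-\lambda a^2$. At the final time,
\[
(Jh(t))_i=\dot v_i(0)+O(m^{-1/2})\ \longrightarrow\ 2pc/\sqrt N .
\]
Lemma~\ref{lem:bz} now gives, for all $t\ge t_0$,
\[
\frac12\,\E\Var\big(F_i(X(t))\mid X_O^t\big)\ge\frac{pc^2}{N(\kappa\coth\kappa t_0-\lambda)}-o(1).
\]
Average over $t\in[0,T]$, let $m,T\to\infty$, and then let $t_0\to\infty$. Since $c^2=(\kappa-\lambda)(\kappa+\lambda)$, the bound tends to $p(\kappa+\lambda)/N$. This is (c).

Finally, if $\gamma=\kappa$, then $c^2+(\lambda+\gamma)^2=2\gamma(\gamma+\lambda)$. Hence $(\bar\tau^2+R_\gamma/N)/(4\gamma)=p(\gamma+\lambda)/N$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:finite} and Corollary~\ref{cor:finite}}\label{app:finite}

Fix a group $S$, and define $O$, $G$ and $\tau_S^2$ as in Appendix~\ref{app:main}. Let $d$ be the matrix $(d_{ij})_{i\in S,j\in[m]}$, so that $\fro d^2=\tau_S^2$. The imaginary sensors are again Gaussian: $dY=G(X)\,dt+dW'$ and $Y(0)=0$.

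\begin{lemma}\label{lem:jump}
We have $\I(X;Y)/T\le3(\tau_S^2+R)/(\gamma^2\delta)$.
\end{lemma}

\begin{proof}
Let $P_x$ be the law of $Y$ when the network starts at $x$, over some horizon at most $T$. Let $x^{j\to a}$ denote $x$ with coordinate $j$ set to $a$. Let $\beta$ be the supremum of $\sum_j\D(P_{x^{j\to a_j}}\|P_x)$ over $x$, over $a_1,\dots,a_m$ and over the horizon.

\emph{Step 1: $\I(X;Y)\le\beta T$.} Divide time at $t_n=n\Delta$, and let $\Xi_n$ record the rings and draws in interval $n$. Then $\I(X;Y)\le\sum_n\I(\Xi_n;Y\mid\Xi_0,\dots,\Xi_{n-1})$. Given $\Xi_0,\dots,\Xi_{n-1}$, the path $Y^{t_n}$ is independent of $\Xi_n$ and the later increments of $Y$, so only those increments matter. Apply (F2), taking as reference the law that they have when no clock rings in interval $n$.

If no clock rings, the divergence from the reference is zero. Otherwise it is at most $O(\Delta)+\D(P_{X(t_{n+1})}\|P_{X(t_n)})$, which is bounded because $G$ is bounded. A single ring at $j$ has probability at most $\Delta$, and two or more rings have probability $O(\Delta^2)$. So the $n$th term is at most $\beta\Delta+O(\Delta^2)$. Let $\Delta\to0$.

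\emph{Step 2: a controlled coupling.} Run a copy $X$ from $x^{j\to a_j}$ and a copy $X'$ from $x$, with the same clocks. Let $z\in\{0,1\}^m$ mark the coordinates where they disagree. When clock $i$ rings, put $p:=p_i(\cdot|X)$ and $p':=p_i(\cdot|X')$. By \eqref{eq:split}, $\TV(p,p')\le(c^{\mathrm s}z)_i+(c^{\mathrm u}z)_i$. So there is a $\tilde p$ on the segment from $p$ to $p'$ with
\[
\TV(p,\tilde p)\le(c^{\mathrm s}z)_i,\qquad\TV(\tilde p,p')\le(c^{\mathrm u}z)_i .
\]
Draw $(X_i,X'_i)$ from a maximal coupling of $p$ and $\tilde p$. Let $Y$ have drift $G(X)$, so that its law is $P_{x^{j\to a_j}}$.

Compare this with a second experiment. There, $X'_i$ is drawn from $p'$, then $X_i$ is drawn given $X'_i$ by the same conditional rule as before, and $Y$ has drift $G(X')$. In the second experiment $Y$ has law $P_x$. We have
\[
\D(\tilde p\|p')\le|\tilde p-p'|^2/\delta\le2\,\TV(\tilde p,p')^2/\delta,\qquad|G(X)-G(X')|\le|d\,z| .
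\]
The chain rule for the two experiments, followed by data processing, gives
\begin{equation}\label{eq:jumpcost}
\D(P_{x^{j\to a_j}}\|P_x)\le\E_j\int_0^\infty\Big(\frac2\delta|c^{\mathrm u}z|^2+\frac12|d\,z|^2\Big)ds,
\end{equation}
where $\E_j$ refers to the first experiment.

\emph{Step 3: the spread of disagreements.} All inequalities between vectors or matrices in this step are entrywise. Put $\Omega:=c^{\mathrm s}-\Id$. The matrix $e^{s\Omega}$ is nonnegative with row and column sums at most $e^{-\gamma s}$, so $\|e^{s\Omega}\|\le e^{-\gamma s}$. The generator $\mathcal L$ of the first experiment satisfies $\mathcal Lz_l\le(\Omega z)_l$. Only one coordinate changes at a time and $z_l^2=z_l$, so
\[
\mathcal L(z_lz_{l'})\le(\Omega z)_lz_{l'}+z_l(\Omega z)_{l'}+\mathbf 1_{\{l=l'\}}\big(z_l+(c^{\mathrm s}z)_l\big).
\]
The first inequality shows that each entry of $\sum_j\E_jz(s)$ is at most $e^{-\gamma s}$. The second then shows that $M(s):=\sum_j\E_j[z(s)z(s)^\top]$ satisfies
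\[
M(0)\le\Id,\qquad\dot M\le\Omega M+M\Omega^\top+2e^{-\gamma s}\,\Id .
\]
Since $e^{s\Omega}$ is nonnegative, variation of constants gives
\[
\int_0^\infty M(s)\,ds\le\Big(1+\frac2\gamma\Big)\int_0^\infty e^{s\Omega}e^{s\Omega^\top}ds .
\]
The right side has operator norm at most $3/(2\gamma^2)$. The matrices $c^{\mathrm u}$ and $d$ are nonnegative, so summing \eqref{eq:jumpcost} over $j$ gives
\[
\beta\le\frac3{2\gamma^2}\Big(\frac{2R}\delta+\frac{\tau_S^2}2\Big)\le\frac{3(\tau_S^2+R)}{\gamma^2\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\widehat G(t)$ be a predictable version of $\E[G(X(t))|Y^t]$. For $i\in S$, let $b_i(\cdot,t)$ be $\varphi_i(X_{A(i)\cup\{i\}}(t-),\widehat g_i(t))$ with each entry clipped to $[\delta,1]$. Let $e(b)$ be the sum over $i\in S$ of the terms of \eqref{eq:jumploss} for these rates. Since $\phi(p,b)\le(p-b)^2/b$, (F4) gives
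\[
e(b)\le\frac1{\delta T}\,\E\int_0^T|G-\widehat G|^2dt=\frac2{\delta T}\,\I(X;Y).
\]

We remove $Y$ as in Lemma~\ref{lem:side}. Let $\widehat p_i(a,t)$ be the jump rates of $X_i$ in the filtration of $X_O$, which attain $e_i(O)$. Let $\mathcal N_{i,a}$ count the jumps of $X_i$ to $a$. Put
\[
\Lambda:=\sum_{i\in S}\sum_a\Big(\int_0^T\log\frac{b_i(a,t)}{\widehat p_i(a,t)}\,d\mathcal N_{i,a}(t)-\int_0^T\mathbf 1_{\{a\ne X_i(t)\}}\big(b_i(a,t)-\widehat p_i(a,t)\big)\,dt\Big).
\]
Under the product of the laws of $X_O$ and $Y$, the variable $e^\Lambda$ is the likelihood ratio for a change of jump rates, so its mean is at most one. Under the joint law, the rates are $p_i(a|X)$, and therefore $\E\Lambda=T(\sum_{i\in S}e_i(O)-e(b))$. By (F1) and Lemma~\ref{lem:jump},
\[
\sum_{i\in S}e_i(O)\le\Big(1+\frac2\delta\Big)\frac{\I(X;Y)}T\le\frac{9(\tau_S^2+R)}{\gamma^2\delta^2}.
\]
Summing over the groups completes the proof.
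\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Fix $i$ and $\eta\in(0,1)$. Rank the processes $j\ne i$ by decreasing $c_{ij}$. Put $k_0:=0$ and $k_{l+1}:=\lceil|\sfX|^{k_l+1}/\eta\rceil$. For some $l\le\lceil w/\eta\rceil$, the processes with rank in $(k_l,k_{l+1}]$ have total influence at most $\eta$ on $i$. Let $\bar x$ be $x$ with these coordinates set to a fixed symbol, and let $A(i)$ consist of the processes of rank at most $k_l$.

Define $g_i(x):=\sqrt2\,(\pi(x),\rho(x))$ as follows. The vector $\pi(x)$ lists the distributions obtained from $p_i(\cdot|\bar x)$ by substituting every possible value for the coordinates in $A(i)\cup\{i\}$. The remainder is $\rho(x):=p_i(\cdot|x)-p_i(\cdot|\bar x)$. The map $\varphi_i$ selects the correct entry of the list, adds the last component and divides by $\sqrt2$. It is $1$-Lipschitz.

The Euclidean distance between two distributions is at most $\sqrt2$ times their total variation distance. The list $\pi$ depends only on processes of rank above $k_{l+1}$, and their squared influences sum to at most $w^2/k_{l+1}$. So $\pi$ has energy at most $2|\sfX|^{k_l+1}w^2/k_{l+1}\le2\eta w^2$. Changing coordinate $j$ moves $\rho$ by at most $2\sqrt2\min(\eta,c_{ij})$, so $\rho$ has energy at most $8\eta w$. Hence $\tau_i^2\le\eta(4w^2+16w)$.

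Choose $\eta$ and $N$ so that $\eta(4w^2+16w)+2R/N\le\varepsilon\gamma^2\delta^2/9$. If $m\ge N$, then $q/m\le2/N$, and Theorem~\ref{thm:finite} gives $\Err(B)\le\varepsilon m$ with in-degree below $N(k_{\lceil w/\eta\rceil}+1)$. If $m<N$, the complete graph has error zero.
\end{proof}

\end{document}
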